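# A Short Proof of Global Optimality for Variable Selection in High-dimensional Varying-coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying-coefficient models let the effect of each covariate change with an index variable. Xue and Qu (2012) select the relevant covariates by spline least squares with a truncated $L_1$ penalty. Their main theorem states that the global minimizer equals the oracle estimator with probability tending to one. We give a short proof. A rounding argument replaces the penalty by the $L_0$ penalty, and one comparison with a spline approximation of the true coefficients then identifies the selected model. Overfitted and underfitted models need no separate probability bounds, and no asymptotic theory for the oracle estimator is used. The proof also allows exponentially many covariates, whereas the original identifiability condition forces their number to be below the sample size. We use the same spline approximation rate as the original proof. The smoothness condition printed there is one derivative short of this rate, and we show by example that the statement is false without it.

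**Keywords:** global minimizer, $L_0$ penalty, model selection, oracle property, polynomial spline, truncated $L_1$ penalty

## 1. Introduction

Many regression studies record a large number of covariates, of which only a few affect the response, with effects that depend on time or on another index. The varying-coefficient model (Hastie and Tibshirani, 1993) describes such data. Once each coefficient function is expanded in a spline basis, choosing covariates amounts to choosing blocks of parameters.

Xue and Qu (2012) apply the truncated $L_1$ penalty (TLP) of Shen, Pan and Zhu (2012) to these blocks. Their Theorem 2 identifies the global minimizer with the oracle estimator. The proof absorbs the blocks below the truncation threshold by means of an auxiliary diverging parameter. It then treats overfitted, small underfitted and large underfitted models separately, using central and noncentral chi-square variables and the convergence rate of the oracle estimator from Huang, Wu and Zhou (2004).

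Related results include those of Shen, Pan, Zhu and Zhou (2013) for linear regression and of Kolokolov and Yu (2026) for continuous-time regression. Lian (2011) proves consistency of a BIC-type criterion for additive spline models. However, his search is restricted to models of bounded size, and his errors are independent of the covariates. We know of no later proof of the theorem of Xue and Qu itself.

Our proof combines two existing ideas. The first comes from optimization: a TLP with a small threshold has exactly the same global minimizers as the $L_0$ penalty (Le Thi et al., 2015; Soubies, Blanc-Féraud and Aubert, 2017; and, for sparse group problems, Li, Bian and Toh, 2021). The second is that a bound on the projected noise controls both the size and the prediction error of an $L_0$ solution (Zhang and Zhang, 2012). In the present setting the resulting bound on the size is less than the true size plus one. The selected model is therefore no larger than the true model, and it remains only to check that it omits no relevant covariate. We prove the required form of both ideas. The outside results we use are the approximation and stability properties of B-splines, Hoeffding's lemma and the matrix Chernoff inequality.

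Section 2 introduces the model, Section 3 defines the estimator and states the results, and Section 4 discusses them. Conditions and proofs are in the appendices.

## 2. Varying-coefficient Model

We observe independent copies $(\mathbf X_i,U_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf X,U,Y)\in\mathbb R^d\times[a,b]\times\mathbb R$, where

$$
Y_i=\sum_{j=1}^d\beta_j(U_i)X_{ij}+\varepsilon_i,\qquad E(\varepsilon_i\mid \mathbf X_i,U_i)=0. \tag{1}
$$

The relevant covariates are indexed by $A_0=\{1,\dots,d_0\}$, so that $\beta_j=0$ for $j>d_0$. The number $d_0\ge1$ and the functions $\beta_1,\dots,\beta_{d_0}$ are fixed, while $d$ may grow with $n$. The errors need not be Gaussian or independent of the covariates.

## 3. Model Selection in High Dimensions

Let $\varphi_j$ be the space of splines of degree $p$ on $[a,b]$ with $N_n$ simple interior knots, whose positions may depend on $j$. Its B-spline basis $\mathbf B_j=(B_{j1},\dots,B_{jJ_n})^T$ consists of $J_n=N_n+p+1$ nonnegative functions that sum to one. Let $\mathbf Z_j$ be the $n\times J_n$ matrix with rows $X_{ij}\mathbf B_j(U_i)^T$, and put $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_d)$ and $\mathbf Y=(Y_1,\dots,Y_n)^T$. On $\mathbb R^n$ we use the inner product $\langle \mathbf v,\mathbf w\rangle_n=\mathbf v^T\mathbf w/n$ and its norm $\|\cdot\|_n$.

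For $\gamma=(\gamma_1^T,\dots,\gamma_d^T)^T$ with blocks $\gamma_j\in\mathbb R^{J_n}$, the criterion of Xue and Qu is

$$
L_n(\gamma)=\frac12\|\mathbf Y-\mathbf Z\gamma\|_n^2+\lambda_n\sum_{j=1}^d\min\left(\frac{\|\mathbf Z_j\gamma_j\|_n}{\tau_n},1\right), \tag{2}
$$

where $\lambda_n,\tau_n>0$. The oracle estimator $\widetilde\gamma^{(o)}$ minimizes $\|\mathbf Y-\mathbf Z\gamma\|_n$ subject to $\gamma_j=0$ for $j\notin A_0$. We measure the approximation error by

$$
\rho_n=N_n^{-(p+1)}+\max_{j\in A_0}\min_{s\in\varphi_j}\|\beta_j-s\|_\infty .
$$

The conditions below are listed in Appendix A with their original labels.

**Theorem 1** *Assume (C1)–(C6), and suppose that*

$$
\frac{N_n\log(N_nd)}{n}+\rho_n^2=o(\lambda_n),\qquad \lambda_n\to0,\qquad 2\tau_n^2\le\lambda_n\ \text{ for large } n. \tag{3}
$$

*Then, with probability tending to one, $\widetilde\gamma^{(o)}$ is uniquely defined and is the only global minimizer of (2).*

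The main theorem of Xue and Qu is a special case. Their proof uses the approximation rate

$$
\rho_n=O\big(N_n^{-(p+1)}\big), \tag{4}
$$

which is their display (16) and is invoked again in their Appendix E.

**Theorem 2 (Xue and Qu, 2012, Theorem 2)** *Assume (C1)–(C6), (C8) and (C9), with the approximation rate (4). Then (3) holds. Consequently, any global minimizer $\widehat\gamma$ of (2) satisfies*

$$
P\big(\widehat\gamma=\widetilde\gamma^{(o)}\big)\to1 .
$$

Xue and Qu treat (4) as a consequence of (C1), which as printed asks only that $\beta_j\in C^p[a,b]$. The Jackson inequality for splines (de Boor, 2001, Chapter XII) gives

$$
\min_{s\in\varphi_j}\|\beta_j-s\|_\infty\le C_p\,h^p\,\omega(\beta_j^{(p)};h),
$$

where $h$ is the largest knot spacing and $\omega$ is the modulus of continuity. Under (C6), this yields (4) when each $\beta_j^{(p)}$ is Lipschitz, and in particular when $\beta_j\in C^{p+1}[a,b]$. For $\beta_j\in C^p[a,b]$ it yields $\rho_n=o(N_n^{-p})$, which Theorem 1 accommodates when $N_n^{-2p}=O(\lambda_n)$. The next result shows that (4) cannot simply be left out of Theorem 2.

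**Proposition 3** *There is a model satisfying (C1)–(C6), (C8) and (C9), but not (4), in which the probability that $\widetilde\gamma^{(o)}$ is a global minimizer of (2) tends to zero.*

## 4. Discussion

Appendix E shows that (C9) forces $dN_n\log(N_nd)=o(n)$, so the original hypotheses exclude $d>n$. Theorem 1 has no such restriction. For example, under (4) with $N_n\asymp n^{1/(2p+3)}$, tuning parameters satisfying (3) exist whenever

$$
\log d=o\big(n^{(2p+2)/(2p+3)}\big).
$$

The requirement on the threshold is also relaxed, from $d\log(n)\tau_n^2=o(\lambda_n)$ to $2\tau_n^2\le\lambda_n$.

Since the two estimators agree with probability tending to one, every limit law for the oracle estimator passes to $\widehat\gamma$. This is how Xue and Qu obtain their Theorem 3. Their result on local minimizers uses a different tuning condition, (C7), and is not considered here.

## Appendix A. Assumptions

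For a function $s$ on $[a,b]$, let $\|s\|_U^2=\int s^2\,dP_U$, where $P_U$ is the law of $U$. The Euclidean norm is $\|\cdot\|_2$. All constants are positive and independent of $n$, and $c,C$ may change from line to line. From now on we drop the subscript $n$ from $N,J,\lambda,\tau$ and $\rho$.

**(C1)** Model (1) holds, and each $j\in A_0$ has $\beta_j\in C^p[a,b]$ and $\|\beta_j\|_U^2>c_1$, where $p\ge1$.

**(C2)** $P(|\varepsilon|>x)\le c_2\exp(-c_3x^2)$ for all $x\ge0$.

**(C3)** The density of $U$ on $[a,b]$ lies between two positive constants.

**(C4)** For all $u\in[a,b]$, the spectrum of $E(\mathbf X\mathbf X^T\mid U=u)$ lies between two positive constants.

**(C5)** $\max_j|X_j|\le C$ almost surely.

**(C6)** In each of the $d$ knot sequences, the ratio of the largest spacing to the smallest is at most $c_4$.

Theorem 1 does not use the remaining two conditions.

**(C8)** Each of the following four quantities tends to zero:

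$$
\frac{N\log(Nd)}{n\lambda},\qquad \frac{n}{N^{2p+3}\log(Nd)},\qquad \frac{n\lambda}{dN\log(Nd)},\qquad \frac{d\log(n)\tau^2}{\lambda}.
$$

**(C9)** For some $\alpha>1$,

$$
\min_{A\ne A_0,\ |A|\le\alpha d_0}\frac{\Delta_n(A)}{dN\log(Nd)}\to\infty,
$$

where

$$
\Delta_n(A)=\min_{s_j\in\varphi_j}\sum_{i=1}^n\Big\{\sum_{j\in A}s_j(U_i)X_{ij}-\sum_{j\in A_0}\beta_j(U_i)X_{ij}\Big\}^2 .
$$

The limit in (C9) may be read either in probability or almost surely.

## Appendix B. Outline of Proofs

Lemma 4 replaces (2) by an $L_0$ criterion. Lemma 5 bounds the design from below on models with at most $2d_0$ covariates. Lemma 6 shows that any model fits only $o_p(\lambda)$ of noise per covariate. Theorem 1 then follows from the single inequality (7), and Theorem 2 by checking (3). The example in Appendix F is not needed for either theorem.

## Appendix C. Technical Lemmas

For $A\subset\{1,\dots,d\}$, let $\mathbf Z_A=(\mathbf Z_j,\ j\in A)$, and let $\mathbf H_A$ be the orthogonal projection onto its column space. For $j\in A_0$, let $s_j^*=\gamma_j^{*T}\mathbf B_j$ be a best uniform approximation to $\beta_j$ in $\varphi_j$. Put $\gamma_j^*=0$ for $j\notin A_0$, and $\mathbf e=\mathbf Y-\mathbf Z\gamma^*$. Define

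$$
L_n^0(\gamma)=\frac12\|\mathbf Y-\mathbf Z\gamma\|_n^2+\lambda\,\#\{j:\mathbf Z_j\gamma_j\ne0\}.
$$

**Lemma 4** *If $2\tau^2\le\lambda$, then $L_n$ and $L_n^0$ have the same nonempty set of global minimizers.*

**Proof:** The function $L_n^0$ has minimum $m=\min_A\{\frac12\|\mathbf Y-\mathbf H_A\mathbf Y\|_n^2+\lambda|A|\}$, attained at a least squares fit. Call block $j$ *small* if $0<\|\mathbf Z_j\gamma_j\|_n<\tau$. We have $L_n\le L_n^0$, with equality when no block is small. It therefore suffices to show that $L_n(\gamma)>m$ whenever $\gamma$ has a small block.

Let block $j$ be small, and put $t=\|\mathbf Z_j\gamma_j\|_n$. For $x\ge0$, let $\psi(x)$ be the value of $L_n$ when $\gamma_j$ is replaced by $(x/t)\gamma_j$. Then $\psi(x)$ equals $x^2/2+\lambda\min(x/\tau,1)$ plus an affine function of $x$. With $w=t/(2\tau)\in(0,1)$, the affine part cancels in

$$
\psi(t)-(1-w)\psi(0)-w\psi(2\tau)=\frac{t^2}{2}+w(\lambda-2\tau^2)>0 .
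$$

Hence rescaling the block to one of the lengths $0$ and $2\tau$ strictly decreases $L_n$. Doing this to each small block in turn gives a $\gamma'$ with $L_n(\gamma)>L_n(\gamma')=L_n^0(\gamma')\ge m$. ■

**Lemma 5** *Assume (C3)–(C6), $N\to\infty$ and $N\log(Nd)=o(n)$. There is a constant $\kappa>0$ such that, with probability tending to one,*

$$
\|\mathbf Z\gamma\|_n^2\ge\kappa\sum_{j=1}^d\|\gamma_j^T\mathbf B_j\|_U^2\quad\text{for all $\gamma$ with at most $2d_0$ nonzero blocks.} \tag{5}
$$

**Proof:** This is a standard use of matrix concentration, as in Cohen, Davenport and Leviatan (2013). By the stability of B-splines (DeVore and Lorentz, 1993, Chapter 5, Theorem 4.2), $\int_a^b(\gamma_j^T\mathbf B_j)^2$ is comparable to $\sum_l\gamma_{jl}^2\,|\operatorname{supp}B_{jl}|$, with constants depending only on $p$. By (C3) and (C6), therefore,

$$
c\|\gamma_j\|_2^2/N\le\|\gamma_j^T\mathbf B_j\|_U^2\le C\|\gamma_j\|_2^2/N. \tag{6}
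$$

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the following. Let $\mathbf S$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, and let $\mu$ be the least eigenvalue of $E\mathbf S$. Then the least eigenvalue of $\mathbf S$ exceeds $\mu/2$, except with probability at most $ke^{-\mu/(8R)}$.

For $1\le|A|\le2d_0$, apply this to $\mathbf Z_A^T\mathbf Z_A$, the sum of the outer products of the rows of $\mathbf Z_A$. We can take $R=C$, by (C5) and $\|\mathbf B_j(u)\|_2\le1$. Conditioning on $U$ and using (C4) and (6) gives $\mu\ge cn/N$. There are at most $d^{2d_0}$ such sets $A$. Thus all the matrices $\mathbf Z_A^T\mathbf Z_A/n$ have least eigenvalue at least $c/N$, except with probability at most

$$
2d_0J\,d^{2d_0}e^{-cn/N}\to0.
$$

The upper bound in (6) now gives (5). ■

**Lemma 6** *Under (C1), (C2), (C5) and (3),*

$$
\max_{A\neq\emptyset}\frac{\|\mathbf H_A\mathbf e\|_n^2}{|A|}=o_p(\lambda).
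$$

**Proof:** By (3), $\rho\to0$ and so $N\to\infty$. Let $K^2=4(p+1)\log(N)/c_3$, and define $\xi\in\mathbb R^n$ by

$$
\xi_i=\varepsilon_iI(|\varepsilon_i|\le K)-E\{\varepsilon_iI(|\varepsilon_i|\le K)\mid\mathbf X_i,U_i\}.
$$

By (1), $\varepsilon_i-\xi_i$ is $\varepsilon_iI(|\varepsilon_i|>K)$ minus its conditional mean. Hence (C2) gives

$$
E(\varepsilon_i-\xi_i)^2\le\{E(\varepsilon^4)P(|\varepsilon|>K)\}^{1/2}\le CN^{-2(p+1)}\le C\rho^2 .
$$

Also $|e_i-\varepsilon_i|\le C\rho$ by (C5). Thus $\|\mathbf e-\xi\|_n^2=O_p(\rho^2)=o_p(\lambda)$. Since projections are contractions, it suffices to prove the lemma with $\xi$ in place of $\mathbf e$.

Condition on all $(\mathbf X_i,U_i)$. The $\xi_i$ are then independent and centered, and each lies in an interval of length $2K$. Hoeffding's (1963) lemma gives $E\exp(\mathbf w^T\xi)\le\exp(K^2\|\mathbf w\|_2^2/2)$ for all $\mathbf w\in\mathbb R^n$. Following Hsu, Kakade and Zhang (2012), introduce an independent standard normal vector $\mathbf g$ and integrate in both orders:

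$$
E\exp\left(\frac{\|\mathbf H_A\xi\|_2^2}{4K^2}\right)
=E\exp\left(\frac{\mathbf g^T\mathbf H_A\xi}{\sqrt2K}\right)
\le E\exp\left(\frac{\|\mathbf H_A\mathbf g\|_2^2}{4}\right)
=2^{\operatorname{rank}(\mathbf H_A)/2}\le2^{J|A|}.
$$

There are at most $d^k$ sets of size $k$. For each fixed $\eta>0$, Markov's inequality therefore gives

$$
P\big(\|\mathbf H_A\xi\|_n^2>\eta\lambda|A|\text{ for some }A\ne\emptyset\big)\le\sum_{k\ge1}q^k,
\qquad q=d\,2^J\exp\left(-\frac{\eta n\lambda}{4K^2}\right).
$$

The bound does not depend on the covariates, and $q\to0$ because $K^2(J+\log d)\le CN\log(Nd)=o(n\lambda)$. ■

## Appendix D. Proof of Theorem 1

By Lemmas 5 and 6, with probability tending to one, (5) holds and

$$
\|\mathbf H_A\mathbf e\|_n^2\le\frac{\lambda|A|}{2d_0+2}\quad\text{for all }A.
$$

We work on this event, with $n$ large. By (5) and (6), $\mathbf Z_{A_0}$ and every $\mathbf Z_j$ have full column rank. So $\widetilde\gamma^{(o)}$ is unique, and the penalty in $L_n^0$ counts the nonzero blocks of $\gamma$. By Lemma 4, it is enough to show that every minimizer $\widehat\gamma$ of $L_n^0$ equals $\widetilde\gamma^{(o)}$.

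Let $A=\{j:\widehat\gamma_j\ne0\}$ and $\mathbf v=\mathbf Z(\widehat\gamma-\gamma^*)$. Expanding $L_n^0(\widehat\gamma)\le L_n^0(\gamma^*)$ gives

$$
\frac12\|\mathbf v\|_n^2+\lambda(|A|-d_0)\le\langle\mathbf e,\mathbf v\rangle_n
=\langle\mathbf H_{A\cup A_0}\mathbf e,\mathbf v\rangle_n
\le\|\mathbf H_{A\cup A_0}\mathbf e\|_n^2+\frac14\|\mathbf v\|_n^2 .
$$

Writing $k=|A|-d_0$, we obtain

$$
\frac{\|\mathbf v\|_n^2}{4\lambda}+k\le\frac{k+2d_0}{2d_0+2}. \tag{7}
$$

If $k\ge1$, the right side is less than $k$, which is impossible. Hence $-d_0\le k\le0$, and (7) gives $\|\mathbf v\|_n^2\le4(d_0+1)\lambda$.

In particular, $\widehat\gamma-\gamma^*$ has at most $2d_0$ nonzero blocks. If some $j\in A_0$ were missing from $A$, then (C1) and (5) would give

$$
\kappa(\sqrt{c_1}-\rho)^2\le\kappa\|s_j^*\|_U^2\le\|\mathbf v\|_n^2\le4(d_0+1)\lambda .
$$

This fails for large $n$, because $\rho$ and $\lambda$ tend to zero. Thus $A_0\subset A$ and $|A|\le d_0$, so $A=A_0$.

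Finally, the penalty of $\widetilde\gamma^{(o)}$ is at most $\lambda d_0$, which is the penalty of $\widehat\gamma$. Therefore $\|\mathbf Y-\mathbf Z\widehat\gamma\|_n\le\|\mathbf Y-\mathbf Z\widetilde\gamma^{(o)}\|_n$, and uniqueness of the oracle estimator gives $\widehat\gamma=\widetilde\gamma^{(o)}$. ■

## Appendix E. Proof of Theorem 2

The first quantity in (C8) gives $N\log(Nd)/n=o(\lambda)$. The product of the first two is $N^{-2(p+1)}/\lambda$, so $\rho^2=o(\lambda)$ by (4). The fourth gives $\tau^2=o(\lambda)$.

Taking all $s_j=0$ shows that $\Delta_n(A)\le Cn$ for every $A$, by (C1) and (C5). Hence (C9) forces $dN\log(Nd)=o(n)$, and the third quantity in (C8) gives $\lambda\to0$. This verifies (3), and Theorem 1 applies. ■

## Appendix F. Proof of Proposition 3

Take $p=d_0=1$ and $\beta_1(u)=u^{5/4}\in C^1[0,1]$. Let $U$ be uniform on $[0,1]$, let $\varepsilon$ be standard normal, and let $\zeta_2,\dots,\zeta_d$ be uniform random signs, all independent. Set $X_1=1$, $X_2=1+\zeta_2$, and $X_j=\zeta_j$ for $j\ge3$. Choose

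$$
N=d=\lceil n^{1/5}\rceil,\qquad\lambda=n^{-3/4},\qquad\tau=1/n,\qquad h=1/(N+1).
$$

For $j\ne2$, the interior knots are $h,2h,\dots,Nh$. For $j=2$, they are $h/4,h/2,3h/4,h$, together with $N-4$ points dividing $[h,1]$ into equal parts.

Conditions (C1)–(C6) and (C8) follow by direct substitution. Take $\alpha=3/2$, so that every set $A$ in (C9) has at most one element and omits the index $1$. On the event (5), every $\gamma$ supported on such a set has $\|\mathbf Z(\gamma-\gamma^*)\|_n^2\ge\kappa\|s_1^*\|_U^2$. Since $\rho\to0$, it follows that $\Delta_n(A)\ge cn$ for large $n$. The failure probabilities in Lemma 5 are summable here, and $dN\log(Nd)=o(n)$, so (C9) holds almost surely.

Let $g_0$ be the hat function supported on $[0,h/2]$ with $g_0(h/4)=1$, and put

$$
g(u)=g_0(u)-2g_0(u-h/4)+g_0(u-h/2).
$$

Then $g\in\varphi_2$ is supported on $[0,h]$, and for continuous $f$,

$$
\int_0^1 fg=\int_0^{h/2}g_0(u)\{f(u)-2f(u+h/4)+f(u+h/2)\}\,du .
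$$

This vanishes for affine $f$. For $f=\beta_1$, scaling and strict convexity show that it equals $c_0h^{9/4}$ for a constant $c_0>0$.

Put $v_i=g(U_i)X_{i2}$ and $\mathbf r=\mathbf Y-\mathbf Z\widetilde\gamma^{(o)}$. On $[0,h]$ the oracle spline has the form $a_0+a_1u/h$. Since $\|\mathbf Z\widetilde\gamma^{(o)}\|_n\le\|\mathbf Y\|_n=O_p(1)$, inequality (5) gives $|a_0|+|a_1|=O_p(h^{-1/2})$. The sample averages of $Y_iv_i$, $v_i$ and $U_iv_i/h$ have means $c_0h^{9/4}$, $0$ and $0$, and variances $O(h/n)$. Therefore

$$
\langle\mathbf r,\mathbf v\rangle_n=c_0h^{9/4}+O_p(n^{-1/2})=c_0h^{9/4}\{1+o_p(1)\},\qquad\|\mathbf v\|_n^2=O_p(h).
$$

The vector $\mathbf v$ lies in the column space of $\mathbf Z_2$. Adding its best multiple to the oracle fit raises the penalty in (2) by at most $\lambda$ and lowers the first term by $\langle\mathbf r,\mathbf v\rangle_n^2/(2\|\mathbf v\|_n^2)$. This gain exceeds $\lambda$ with probability tending to one, since $h^{7/2}/\lambda\asymp n^{1/20}$. Hence, with probability tending to one, the oracle estimator is not a global minimizer. By Theorem 2, (4) must fail in this model. ■
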